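\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\lin}[1]{\left\langle#1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}

\title{Tight Last-Iterate Analysis of the Stochastic (Momentum)\\ Gradient Method Beyond Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how negative curvature affects the last iterate of stochastic gradient methods on smooth functions that are $\mu$-convex only with respect to a minimizer, and how much momentum is needed to undo the effect. If the curvature is at least $-\rho$ and the momentum parameters are at most $1-1/m$, then the best predetermined schedule has, after a burn-in, worst-case error
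$\Theta\bigl(\frac{\sigma^2}{\mu T}\bigl(1+\min\{(\rho/\mu)^{1/3},\sqrt{T/m}\}\bigr)\bigr)$.
Previous upper and lower bounds differed by the condition number. We also find the exact order of the noise terms for $\mu=0$, allowing variance that grows with the suboptimality. For smooth interpolating finite sums with a star-convex average, the optimal last-iterate rate of SGD is $T^{-1/2}$, while momentum achieves $T^{-1}$.
\end{abstract}

\section{Introduction}
Let $f\colon\R^n\to\R$ be a differentiable, possibly non-convex function that attains
\[
 f^\star:=\min_{x\in\R^n}f(x)\,.
\]
We ask how small $f(x_T)-f^\star$ can be made at the \emph{last} iterate of a method that uses $T$ stochastic gradients. The methods we study have the form
\begin{equation}\label{eq:method}
 x_t=x_0-\sum_{s<t}c_{t,s}\,g_s\,,\qquad 0\le c_{s+1,s}\le c_{s+2,s}\le\dots\le c_{T,s}=:c_s\,,
\end{equation}
with deterministic coefficients. We call $g_s$ \emph{pending} at time $t$ if it has received some, but less than half, of its final weight. The method has \emph{memory} $m\in\mathbb N$ if
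\[
 I_t:=\{s<t:\ 0<c_{t,s}<c_s/2\}\qquad\text{satisfies}\qquad |I_t|<m\quad\text{for all }t\,.
\]
Stochastic gradient descent (SGD) has memory $1$, and momentum parameters up to $1-1/m$ give memory $m$ (Section~\ref{sec:examples}).

Fix a filtration $\{\cF_t\}$ for which $x_0$ is $\cF_0$-measurable and $g_t$ is $\cF_{t+1}$-measurable, and write $\E_t:=\E[\,\cdot\mid\cF_t]$. We make three assumptions.

\begin{assumption}[$(M,\sigma)$-noise]\label{ass:1}
For constants $M,\sigma\ge0$, the noise $\xi_t:=g_t-\nabla f(x_t)$ satisfies
\[
 \E_t\,\xi_t=0\,,\qquad \E_t\norm{\xi_t}^2\le 2M(f(x_t)-f^\star)+\sigma^2\,.
\]
\end{assumption}

\begin{assumption}[Curvature between $-\rho$ and $L$]\label{ass:2}
The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f+\frac\rho2\norm{\cdot}^2$ is convex. Here $L>0$ and $0\le\rho\le L$.
\end{assumption}
\noindent The value $\rho=0$ means convexity, and $\rho=L$ adds nothing to smoothness.

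\begin{assumption}[$\mu$-star-convexity]\label{ass:3}
For a minimizer $x^\star$ and a constant $0\le\mu\le L$,
\[
 \lin{\nabla f(x),x-x^\star}\ge f(x)-f^\star+\frac\mu2\norm{x-x^\star}^2\qquad\text{for all }x\in\R^n\,.
\]
\end{assumption}
\noindent This is star-convexity for $\mu=0$ and quasi-strong convexity \citep{necoara} for $\mu>0$.

\subsection{Contribution}
Define
\[
 \cE_m(T):=\inf\ \sup\ \bigl(\E f(x_T)-f^\star\bigr)\,.
\]
The infimum is over methods \eqref{eq:method} with memory $m$, whose coefficients may depend on $T$ and on all problem parameters. The supremum is over all dimensions, functions, oracles and starting points with $\norm{x_0-x^\star}\le R$ that satisfy Assumptions~\ref{ass:1}--\ref{ass:3}. Throughout, $1\le m\le T$, and $\cO,\Omega,\Theta$ hide only absolute constants.

For $0<\mu\le L/8$ and $T$ past an explicit burn-in, we prove
\begin{equation}\label{eq:mainstrong}
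 \cE_m(T)=\Theta\left(\frac{\sigma^2}{\mu T}\left(1+\min\left\{\Bigl(\frac\rho\mu\Bigr)^{1/3},\sqrt{\frac Tm}\right\}\right)\right).
\end{equation}
So SGD keeps its convex rate exactly when $\rho=\cO(\mu)$. On general smooth quasi-strongly convex functions it loses the cube root of the condition number.

For $\mu=0$, set
\[
 S_k(r):=\frac{Mr^2}{k}+\frac{\sigma r}{\sqrt k}\,,\qquad
 P_T(r):=r^2\sqrt{\frac{\rho M}{T}}+\Bigl(\frac{\rho\sigma^2r^4}{T}\Bigr)^{1/3}.
\]
Up to the noiseless term $LR^2/T$ and the trivial cap $LR^2$, we show that $\cE_m(T)$ has order $\Lambda(R)$, where
\begin{equation}\label{eq:mainweak}
 \Lambda(r):=S_T(r)+\min\{P_T(r),S_m(r)\}\,.
\end{equation}
This gives a threshold for the benefit of momentum. In the convex case, the noise terms cost $k_\eps:=MR^2/\eps+\sigma^2R^2/\eps^2$ gradients at accuracy $\eps$. If $m$ is below a small constant times $k_\eps$, this cost is multiplied by $1+\rho R^2/\eps$, just as for plain SGD. If $m$ exceeds a large constant times $k_\eps$, the extra factor disappears.

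All upper bounds are attained by explicit heavy ball schedules. For SGD under interpolation, we prove the lower bound also for uniform sampling from a fixed finite sum of smooth losses.

\subsection{Related Work}
Under quasi-strong convexity, SGD reaches $\E\norm{x_T-x^\star}^2=\cO\bigl(\frac{\sigma^2}{\mu^2T}\bigr)$ after a burn-in \citep{gower19,stich}. By smoothness, the last iterate then has error $\cO\bigl(\frac L\mu\cdot\frac{\sigma^2}{\mu T}\bigr)$. The same factor $L/\mu$ appears in analyses based on the Polyak--\L{}ojasiewicz inequality \citep{karimi}. \citet{stich} avoids it for a weighted average of the iterates, using convexity through Jensen's inequality. To our knowledge, no dependence better than $L/\mu$ was known for the last iterate of SGD without convexity, and no lower bound beyond $\frac{\sigma^2}{\mu T}$. Equation~\eqref{eq:mainstrong} improves both sides.

For convex functions, suitable decaying stepsizes make the last iterate optimal \citep{jain,zamani,defazio23,liu}, and exact worst cases are now available \citep{grimmer,condat}. Earlier analyses gave the exponent $1/3$ for smooth convex functions \citep{bach,taylor}. Our term $P_T$ shows that the coefficient of this slower rate is governed by negative curvature alone.

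Star-convexity and its relaxations arise in system identification \citep{hardt} and in empirical studies of neural networks \citep{zhou}. For these classes, a \emph{randomly selected} iterate of SGD has the convex rate in expectation, including $\cO(1/T)$ under interpolation \citep{jin,gower21}. Accelerated methods use line searches \citep{hinder,fu} or random coefficients \citep{wibisono}, and are not of the form \eqref{eq:method}.

Momentum is known to give no gain over SGD in several noisy regimes \citep{kidambi,wang}. For the present class, \eqref{eq:mainstrong} and \eqref{eq:mainweak} identify where a gain begins and how large it is.

Our proofs use several existing tools. Lemmas~\ref{lem:dist} and~\ref{lem:warm} are the distance recursion and the two-phase schedule of \citet{stich}. The Moreau envelope serves as a potential in \citet{davis} and, for convex last-iterate bounds, in \citet{condat}. The averaging form of momentum is studied by \citet{taylor}, \citet{cutkosky}, \citet{defazio20} and \citet{sebbouh}. \citet{drori} prove lower bounds on gradient norms with noise that moves fresh coordinates onto plateaus, and also select starting points by continuity. We use both devices. The added difficulty is to preserve Assumption~\ref{ass:3} and to control gradients that are applied gradually.

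\section{Motivating Examples}\label{sec:examples}
\paragraph{Example 1 (SGD).} With any stepsizes $\gamma_s\ge0$ we have $c_{t,s}=\gamma_s$. No gradient is ever pending, so the memory is $1$. This remains true with predetermined mini-batches or delays, since then $c_{t,s}\in\{0,c_s\}$.

\paragraph{Example 2 (Heavy Ball).} Let $x_{-1}=x_0$ and
\begin{equation}\label{eq:hb}
 x_{t+1}=x_t-\eta_tg_t+\beta_t(x_t-x_{t-1})\,,\qquad\eta_t\ge0\,,\quad0\le\beta_t\le1-\tfrac1m\,.
\end{equation}
Then $c_{t,s}=\eta_s\sum_{j=s}^{t-1}\pi_{s,j}$ with $\pi_{s,j}:=\prod_{i=s+1}^j\beta_i$. As $\pi_{s,j+m}\le\pi_{s,j}/2$, we have $c_s-c_{t,s}\le c_s/2$ for $t\ge s+m$. Hence the method has memory $m$.

\paragraph{Example 3 (Interpolation).} Let $f$ be an average of non-negative $L$-smooth losses $f_i$ with $f_i(x^\star)=0$, and let $g_t=\nabla f_i(x_t)$ for a uniformly sampled $i$. Since $\norm{\nabla f_i}^2\le2Lf_i$, Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $M=\rho=L$ and $\sigma=0$. If $f$ is star-convex, then \eqref{eq:mainweak} has order $LR^2\min\{T^{-1/2},m^{-1}\}$.

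\section{Convergence Analysis Part I---Deriving Three Recursions}
From now on we normalize $x^\star=0$ and $f^\star=0$, set $\bar L:=L+M$, and read $1/0$ as $\infty$. Assumptions~\ref{ass:1}--\ref{ass:3} are in force in this section and the next.

\begin{lemma}[\citealp{stich}]\label{lem:dist}
An SGD step with $\gamma_t\le\frac1{2\bar L}$ satisfies
\[
 \E_t\norm{x_{t+1}}^2\le(1-\mu\gamma_t)\norm{x_t}^2-\gamma_tf(x_t)+\gamma_t^2\sigma^2\,.
\]
\end{lemma}
\begin{proof}
Smoothness gives $\norm{\nabla f}^2\le2Lf$, so $\E_t\norm{g_t}^2\le2\bar Lf(x_t)+\sigma^2$. Expand the square and apply Assumption~\ref{ass:3}.
\end{proof}

\paragraph{Preserving a good value.} Lemma~\ref{lem:dist} shows that some iterate is good. To bound the deterioration afterwards, we track the envelope $f_\tau(x):=\min_p\{f(p)+\frac1{2\tau}\norm{x-p}^2\}\le f(x)$ with a shrinking parameter $\tau$. Negative curvature enters only as a cap on $\tau$.

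\begin{lemma}\label{lem:env}
Let $x_{t+1}=x_t-\gamma g_t$ with $0<\gamma\le\frac1{2\bar L}$. If $2\gamma\le\tau\le\frac1{2\rho}$ and $\tau'\ge\tau-\gamma/2$, then
\[
 \E_tf_{\tau'}(x_{t+1})\le f_\tau(x_t)+\frac{\gamma^2}{2\tau'}\bigl(4Mf_\tau(x_t)+\sigma^2\bigr)\,.
\]
\end{lemma}
\begin{proof}
Let $p$ attain $f_\tau(x_t)$ and put $d:=x_t-p$, so that $\nabla f(p)=d/\tau$. Define
\[
 \delta:=\nabla f(x_t)-d/\tau+\rho d\,,\qquad D:=\lin{\delta,d}\,,\qquad\theta:=1-\gamma/\tau+\gamma\rho\in\bigl[\tfrac12,1-\tfrac\gamma{2\tau}\bigr].
\]
The function $f+\frac\rho2\norm\cdot^2$ is convex and $2L$-smooth. This gives $\norm\delta^2\le2LD$ and
\[
 f(x_t)\le f(p)+\lin{\nabla f(x_t),d}+\tfrac\rho2\norm d^2\le f(p)+\norm d^2/\tau+D\le2f_\tau(x_t)+D\,.
\]
Since $x_{t+1}-p=\theta d-\gamma\delta-\gamma\xi_t$, it follows that
\[
 \E_t\norm{x_{t+1}-p}^2\le\theta^2\norm d^2-2\gamma(\theta-\bar L\gamma)D+\gamma^2\bigl(4Mf_\tau(x_t)+\sigma^2\bigr)\,.
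\]
The middle term is non-positive, and $\theta^2\tau\le\theta\tau\le\tau'$. Insert this into $f_{\tau'}(x_{t+1})\le f(p)+\frac1{2\tau'}\norm{x_{t+1}-p}^2$.
\end{proof}

\paragraph{Momentum with limited memory.} Starting from $z_0=x_0$, consider
\begin{equation}\label{eq:mom}
 z_{t+1}=z_t-\gamma g_t\,,\qquad x_{t+1}=x_t+\alpha_t(z_{t+1}-x_t)\,,\qquad\alpha_t:=\max\Bigl\{\frac4{t+4},\frac1m\Bigr\}.
\end{equation}
This is \eqref{eq:hb} with $\eta_t=\alpha_t\gamma$, $\beta_0=0$ and $\beta_t=\alpha_t(1-\alpha_{t-1})/\alpha_{t-1}\le1-\frac1m$. Put $A_t:=\gamma(t+3)/2$, $q_t:=\max\{2,\frac{t+4}{2m}\}$ and
\[
 \Phi_t:=A_tf(x_t)+\frac12\norm{z_t}^2+\frac{q_t-1}2\norm{z_t-x_t}^2.
\]

\begin{lemma}\label{lem:mom}
If $0<\gamma\le\frac1{4\bar L}$, then $\E_t\Phi_{t+1}\le\bigl(1+\frac{2M\gamma}m\bigr)\Phi_t+\frac12q_t\gamma^2\sigma^2$.
\end{lemma}
\begin{proof}
Write $q=q_t$, $\alpha=\alpha_t$, $v=z_t-x_t$ and $d=v-\gamma g_t$. Then $x_{t+1}=x_t+\alpha d$, $z_{t+1}-x_{t+1}=(1-\alpha)d$ and $A_{t+1}\alpha=\gamma q$. Expanding squares and using smoothness,
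\begin{align*}
 \tfrac12\norm{z_{t+1}}^2&=\tfrac12\norm{z_t}^2-\gamma\lin{g_t,x_t+v}+\tfrac{\gamma^2}2\norm{g_t}^2,\\
 \tfrac{q-1}2\norm d^2&=\tfrac{q-1}2\norm v^2-(q-1)\gamma\lin{g_t,v}+\tfrac{(q-1)\gamma^2}2\norm{g_t}^2,\\
 A_{t+1}f(x_{t+1})-\tfrac{L\gamma q\alpha}2\norm d^2&\le A_{t+1}f(x_t)+q\gamma\lin{\nabla f(x_t),v-\gamma g_t}.
\end{align*}
From $q_{t+1}\le q+\alpha$, $q\ge2$ and $L\gamma\le\frac12$ we get
\[
 (q_{t+1}-1)(1-\alpha)^2\le(q-1)(1-\alpha)\le q-1-L\gamma q\alpha\,.
\]
So the three left-hand sides add up to at least $\Phi_{t+1}$. On the right, the inner products with $v$ cancel in conditional expectation. Assumptions~\ref{ass:1} and~\ref{ass:3} then give
\[
 \E_t\Phi_{t+1}\le\Phi_t-\tfrac\gamma2f(x_t)-\tfrac{q\gamma^2}2\norm{\nabla f(x_t)}^2+\tfrac{q\gamma^2}2\bigl(2Mf(x_t)+\sigma^2\bigr)\,.
\]
Finally, $q\gamma^2M\le2\gamma^2M+\frac{M\gamma}mA_{t+1}\le\frac\gamma2+\frac{2M\gamma}mA_t$ and $A_tf(x_t)\le\Phi_t$.
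\end{proof}

\section{Convergence Analysis Part II---Solving the Recursions}
The three lemmas of this section are proved in Appendix~\ref{app:upper}.

\paragraph{Linear Decay (without Momentum).} The first two recursions give the term $P_T$.
\begin{lemma}\label{lem:decay}
Let $\E\norm{x_0}^2\le r^2$. For a suitable $\gamma$, SGD with $\gamma_t=\gamma(1-t/T)$ satisfies
\[
 \E f(x_T)=\cO\bigl(Lr^2/T+S_T(r)+P_T(r)\bigr)\,.
\]
\end{lemma}

\paragraph{Increasing Momentum.} The third recursion gives a bound that does not involve $\rho$.
\begin{lemma}\label{lem:momrate}
Let $\E\norm{x_0}^2\le r^2$. For a suitable $\gamma$, method \eqref{eq:mom} satisfies
\[
 \E f(x_T)=\cO\bigl(Lr^2/T+S_m(r)\bigr)\,.
\]
\end{lemma}

\paragraph{Warm Start ($\mu>0$).} We shrink $r$ before applying either bound.
\begin{lemma}[cf.\ \citealp{stich}]\label{lem:warm}
Let $\mu>0$, $k\ge1$ and $\norm{x_0}\le R$. There are stepsizes for which SGD satisfies
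\[
 \E\norm{x_{2k}}^2\le R^2\exp\Bigl[-\frac{\mu k}{2\bar L}\Bigr]+\frac{4\sigma^2}{\mu^2k}\,.
\]
\end{lemma}

\section{Convergence Analysis Part III---Matching Lower Bounds}
Below, $e_0,e_1,\dots$ are orthonormal vectors, and all random signs are independent and uniform. Omitted proofs are in Appendices~\ref{app:lift}--\ref{app:sum}.

\paragraph{Quadratics.} The first lemma yields the convex part of the rates.
\begin{lemma}\label{lem:quad}
Let $\lambda,\varsigma,r>0$. Run \eqref{eq:method} from $z_0=re_0$ with $g_t=\lambda z_t+\xi_t$ and $\xi_t=\pm\varsigma e_{t+1}$. Then $\norm{z_t}^2\ge(r^{-2}+T\lambda^2/\varsigma^2)^{-1}$ for all $t\le T$.
\end{lemma}
\begin{proof}
We have $g_s=\lambda(z_s-w_s)$ with $w_s:=-\xi_s/\lambda$. By induction, $z_t$ is a combination of the orthogonal vectors $z_0,w_0,\dots,w_{t-1}$ with coefficients that sum to one. Cauchy--Schwarz gives $1\le\norm{z_t}^2(r^{-2}+t\lambda^2/\varsigma^2)$.
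\end{proof}

\paragraph{Plateaus.} A star-convex function cannot have plateaus above its minimum. However, one extra coordinate with a small slope is enough to repair them. Let $W(a)$ equal $0$ for $a\le0$, $a^2$ for $0\le a\le1$, and $2a-1$ for $a\ge1$.
\begin{lemma}\label{lem:lift}
Let $0<\eps\le\ell r^2$. Suppose that $\phi\colon\R^k\to[0,1]$ is $(\ell/\eps)$-smooth and $\lin{\nabla\phi(y),y}\ge0$ for all $y$. Then
\begin{equation}\label{eq:lift}
 f(u,y):=\eps\,\phi(y)\,W(u/r)+\eps\,(1-\phi(y))\,W(u/r-1)
\end{equation}
is $5\ell$-smooth and star-convex, with $x^\star=0$, $f^\star=0$ and $\partial_uf\ge0$.
\end{lemma}

\noindent We arrange for the noise to raise $\phi$ to $1$ before the method has moved $u$ from $r$ to $r/2$.
\begin{lemma}\label{lem:hard}
Fix a method with memory $m$, and let $\eps,r,V>0$ satisfy
\begin{equation}\label{eq:cond}
 \eps\le\rho r^2/10\,,\qquad\eps^3T\le10^{-9}\rho Vr^4\,,\qquad\eps^2m\le10^{-9}Vr^2\,.
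\end{equation}
There are a $\frac\rho2$-smooth star-convex $f$, a point $x_0$ of norm $r$, and independent zero-mean noise vectors with $\norm{\xi_t}^2\le V$, such that $f(x_T)\ge\eps/4$ for every realization. The instance can be chosen to satisfy whichever one of the following we prescribe:
\[
 \text{\rm(a)}\ \ \norm{\xi_t}^2\le4Vf(x_t)/\eps\ \text{ for all }t<T\,;\qquad\quad\text{\rm(b)}\ \ \norm{x_t}\le19r\ \text{ for all }t\le T\,.
\]
\end{lemma}

\paragraph{Passing to $\mu>0$.} Adding $\frac\mu2\norm x^2$ would destroy the plateaus. We add the following function instead. It exerts no force on $x$ as long as noise keeps a second block $z$ away from zero.
\begin{lemma}\label{lem:shield}
There is a convex $2$-smooth function $H(x,z)\ge0$ with $H(0,0)=0$ such that
\[
 \lin{\nabla H(x,z),(x,z)}\ge H(x,z)+\tfrac13\norm{(x,z)}^2,
\]
and $\nabla H(x,z)=(0,z)$ whenever $\norm x\le\norm z/2$.
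\end{lemma}

\paragraph{Finite Sums.} The noise in Lemma~\ref{lem:hard} is tailored to the method. For SGD in the setting of Example~3, this is not necessary.
\begin{lemma}\label{lem:sum}
For all $L,R,T$ there are $2T^2$ non-negative $L$-smooth functions that vanish at $0$, whose average $f$ is star-convex, and for which the following holds. For any stepsizes $\gamma_t\ge0$ there is an $x_0$ with $\norm{x_0}\le R$ from which SGD with independent uniform sampling has $f(x_T)=\Omega(LR^2/\sqrt T)$ with probability at least $\frac12$.
\end{lemma}

\paragraph{Last-iterate rates.} We can now state the main result.
\begin{theorem}
Let $1\le m\le T$.
\begin{enumerate}
\item[\rm(i)] If $\mu=0$, then $\cE_m(T)=\cO\bigl(LR^2/T+\Lambda(R)\bigr)$ and $\cE_m(T)=\Omega\bigl(\min\{LR^2,\Lambda(R)\}\bigr)$.
\item[\rm(ii)] If $0<\mu\le L/8$ and $\sigma>0$, then \eqref{eq:mainstrong} holds whenever
\begin{equation}\label{eq:burn}
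 T\ge\max\left\{\frac{\bar L}\mu,\ \frac M\mu\Bigl(\frac\rho\mu\Bigr)^{1/3},\ \frac{\sigma^2}{\mu^2R^2},\ \frac{10\bar L}\mu\ln\frac{\mu^2R^2T}{\sigma^2}\right\}.
\end{equation}
\item[\rm(iii)] On the finite sums of Example~3 with star-convex average, the best SGD schedule has worst-case expected last-iterate error $\Theta(LR^2/\sqrt T)$. Method \eqref{eq:mom} with $m=T$ has error $\cO(LR^2/T)$.
\end{enumerate}
All upper bounds are attained by methods of the form \eqref{eq:hb}.
\end{theorem}

\begin{proof}
\emph{Part (i).} For the upper bound, take the better of Lemmas~\ref{lem:decay} and~\ref{lem:momrate}. For the lower bound, we drop the argument $R$ and may assume $S_T>0$.

First take $f=\frac\lambda2\norm\cdot^2$ with $\lambda=\min\{L,S_T/(4R^2)\}$. Lemma~\ref{lem:quad} with $r=R$ and $\varsigma=\lambda R\sqrt T$ gives $f(z_t)\ge\lambda R^2/4$ for all $t$. Since $\lambda\le\frac12\max\{M/T,\sigma/(R\sqrt T)\}$, we have $\varsigma^2\le\sigma^2+M\lambda R^2/2$, so Assumption~\ref{ass:1} holds. Hence $\cE_m(T)=\Omega(\min\{LR^2,S_T\})$.

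Next, if $\rho>0$, let $\eps=\nu\min\{P_T,S_m,\rho R^2\}$ with $\nu=10^{-10}$, and let $V=\sigma^2+M\eps/2$. Bounding each of $P_T$ and $S_m$ by twice its larger summand gives $\eps^3T\le8\nu^2\rho VR^4$ and $\eps^2m\le4\nu VR^2$. So Lemma~\ref{lem:hard}(a) applies with $r=R$. Its noise is admissible, because
\[
 \norm{\xi_t}^2\le V\min\{1,4f(x_t)/\eps\}\le\sigma^2+2Mf(x_t)\,.
\]
Hence $\cE_m(T)\ge\eps/4$. Each summand of $P_T$ is a weighted geometric mean of $\rho R^2$ and a summand of $S_T$, so $P_T\le2\max\{\rho R^2,S_T\}$. Thus $\Lambda\le3S_T+2\min\{P_T,S_m,\rho R^2\}$, and the two lower bounds give the claim.

\emph{Part (ii), upper bound.} Write
\[
 r:=\frac\sigma{\mu\sqrt T}\,,\qquad E:=\frac{\sigma^2}{\mu T}\,,\qquad K:=\Bigl(\frac\rho\mu\Bigr)^{1/3},\qquad J:=\sqrt{\frac Tm}\,,\qquad\delta:=\frac M{\mu T}\,.
\]
By \eqref{eq:burn}, we have $T\ge8$, $r\le R$, $Lr^2/T\le E$, $\delta\le1$ and $\delta K\le1$. Lemma~\ref{lem:warm} with $k=\lfloor T/3\rfloor\ge T/5$ gives $\E\norm{x_{2k}}^2\le21r^2$. For the remaining $T'\ge T/3$ steps, use the better of Lemmas~\ref{lem:decay} and~\ref{lem:momrate}, with memory $\min\{m,T'\}\ge m/3$. The whole run has the form \eqref{eq:hb}, and its error is $\cO(E+\Lambda(r))$. Now
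\[
 S_T(r)\le2E\,,\qquad P_T(r)=E\bigl(\sqrt{K^3\delta}+K\bigr)\le2EK\,,\qquad S_m(r)=E(\delta J^2+J)\,.
\]
The last quantity is at most $2EJ$ when $J\le K$. So $\Lambda(r)\le2E(1+\min\{K,J\})$.

\emph{Part (ii), lower bound.} Lemma~\ref{lem:quad} for $f=\frac\mu2\norm\cdot^2$ and $\varsigma=\sigma$ gives $\cE_m(T)\ge E/4$. This suffices if $\rho\le\mu$. Otherwise, take $f$ from Lemma~\ref{lem:hard}(b) with radius $r/160$ and $V=\sigma^2/2$. Condition~\eqref{eq:cond} allows
\[
 \eps=\Omega\bigl(E\min\{K^3,K,J\}\bigr)=\Omega\bigl(E\min\{K,J\}\bigr)\,.
\]
Set $F(x,z):=f(x)+2\mu H(x,z)$. By Lemma~\ref{lem:shield} and $\rho/2+4\mu\le L$, the function $F$ satisfies Assumptions~\ref{ass:2} and~\ref{ass:3}. Start the second block at $z_0=re_0/\sqrt2$ and give it the noise $\pm\sigma e_{t+1}/\sqrt2$. The initial distance is at most $R$, and the total variance is at most $\sigma^2$.

As long as $\norm{x_t}\le\norm{z_t}/2$, we have $\nabla F(x_t,z_t)=(\nabla f(x_t),2\mu z_t)$, so the blocks evolve as in Lemmas~\ref{lem:hard} and~\ref{lem:quad}. These lemmas give $\norm{x_t}\le r/8$ and $\norm{z_t}\ge r/\sqrt{10}$. By induction, the condition therefore holds at every step. We conclude that $F(x_T,z_T)\ge f(x_T)\ge\eps/4$.

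\emph{Part (iii).} Combine Example~3 with Lemmas~\ref{lem:decay}, \ref{lem:momrate} and~\ref{lem:sum}.
\end{proof}

\section{Discussion}
Convexity with respect to a minimizer controls the distance of the iterates and their average function value. The value at a prescribed time also depends on negative curvature, which lets each step store an error of order $\rho\gamma_t^2\sigma^2$. Smaller final stepsizes limit this effect, and the resulting balance gives the cube root in \eqref{eq:mainstrong}. Momentum improves on it only when $m\gtrsim T(\mu/\rho)^{2/3}$. In particular, no fixed bound $\beta<1$ on the momentum helps as $T\to\infty$.

The lower bounds concern methods of the form \eqref{eq:method}. They do not cover adaptive coefficients or random stopping, and the hard instances have dimension growing with $T$. Outside of Lemma~\ref{lem:sum}, their noise is independent but not identically distributed. We do not claim that the noiseless term $LR^2/T$ or the burn-in \eqref{eq:burn} is optimal. Finally, our schedules use the problem parameters. It would be interesting to find the corresponding rates in fixed dimension or under Gaussian noise.

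\appendix
\section{Technical Lemmas}

\subsection{Tuning the Stepsizes}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Choose
\[
 \gamma:=\min\left\{\frac1{16\bar L},\ \frac1{\sqrt{8\rho MT}},\ \frac r{\sigma\sqrt T},\ \Bigl(\frac{r^2}{\rho\sigma^2T^2}\Bigr)^{1/3}\right\},\qquad
 \tau_t:=\min\left\{\frac1{2\rho},\ \frac1{2L}+\frac12\sum_{s=t}^{T-1}\gamma_s\right\}.
\]
Summing Lemma~\ref{lem:dist} and using $\sum_t\gamma_t\ge\gamma T/2$, we find an index $j<T$ with $\E f(x_j)\le\frac{2r^2}{\gamma T}+\gamma\sigma^2$. Lemma~\ref{lem:env} applies at every step with $(\tau,\tau')=(\tau_t,\tau_{t+1})$. Since $\gamma_t\le1/L$,
\[
 \frac{\gamma_t^2}{2\tau_{t+1}}\le\rho\gamma_t^2+\frac{\gamma_t^2}{\sum_{s\ge t}\gamma_s}\le\rho\gamma^2+\frac{2\gamma}T\,.
\]
These terms sum to at most $U:=\rho\gamma^2T+2\gamma$, and $4MU\le1$. Unrolling from time $j$ gives
\[
 \E f_{\tau_T}(x_T)\le\exp(4MU)\bigl(\E f(x_j)+U\sigma^2\bigr)\,.
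\]
We have $\tau_T=\frac1{2L}$. If $p$ attains $f_{\tau_T}(x)$, then $\nabla f(p)=2L(x-p)$, and smoothness gives $f(x)\le f(p)+\frac52L\norm{x-p}^2\le\frac52f_{\tau_T}(x)$. Therefore
\[
 \E f(x_T)\le7\Bigl(\frac{2r^2}{\gamma T}+3\gamma\sigma^2+\rho\gamma^2T\sigma^2\Bigr)\,,
\]
and substituting $\gamma$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:momrate}]
Choose $\gamma:=\min\bigl\{\frac1{4\bar L},\frac m{2MT},\frac{r\sqrt m}{\sigma T}\bigr\}$. Then $\E\Phi_0\le r^2$ and $(1+2M\gamma/m)^T\le3$. Also $q_t\le2T/m$ for $t<T$. Lemma~\ref{lem:mom} yields
\[
 \frac{\gamma T}2\,\E f(x_T)\le\E\Phi_T\le3\Bigl(r^2+\frac{\gamma^2\sigma^2T^2}m\Bigr)\le6r^2\,,
\]
and it remains to substitute $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $\kappa:=4\bar L/\mu$ and $D_j:=\E\norm{x_{k+j}}^2$. After $k$ steps of size $\frac1{2\bar L}$, Lemma~\ref{lem:dist} gives $D_0\le R^2\exp[-\frac{\mu k}{2\bar L}]+\frac{2\sigma^2}{\mu^2\kappa}$. Continue with $\gamma_{k+j}=\frac2{\mu(\kappa+j)}$. The same lemma gives
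\[
 (\kappa+j)^2D_{j+1}\le(\kappa+j-1)^2D_j+4\sigma^2/\mu^2\,.
\]
Telescoping, $D_k\le R^2\exp[-\frac{\mu k}{2\bar L}]+\frac{\sigma^2}{\mu^2}\cdot\frac{2(\kappa-1)+4k}{(\kappa+k-1)^2}$, and the last fraction is at most $4/k$.
\end{proof}

\subsection{Enforcing Star-Convexity}\label{app:lift}
\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Both $W(a)$ and $W(a-1)$ are convex, non-negative, non-decreasing and zero at $a=0$. Hence $f\ge0=f(0)$, $\partial_uf\ge0$ and $u\,\partial_uf\ge f$. The difference $G(a):=W(a)-W(a-1)$ satisfies $0\le G\le2$ and $0\le G'\le2$. Thus $\lin{\nabla_yf,y}=\eps G(u/r)\lin{\nabla\phi,y}\ge0$, which proves star-convexity.

The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Smoothness and $0\le\phi\le1$ give $\norm{\nabla\phi}^2\le2\ell/\eps$. Consequently,
\[
 |\partial_{uu}f|\le2\eps/r^2\le2\ell\,,\qquad\norm{\nabla_{yy}f}\le2\ell\,,\qquad\norm{\nabla_y\partial_uf}\le2\sqrt{2\ell\eps}/r\le3\ell\,,
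\]
and the Hessian has norm at most $5\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shield}]
Define
\[
 H(x,z):=\min_{x',z'}\Bigl\{\max\{\norm{x'}^2,\norm{z'}^2\}+\norm{x-x'}^2+\norm{z-z'}^2\Bigr\}.
\]
This Moreau envelope is convex, $2$-smooth and homogeneous of degree two. In particular, $\lin{\nabla H,(x,z)}=2H$. Bounding the maximum from below by the mean gives $H\ge\frac13\norm{(x,z)}^2$, which proves the inequality. Bounding it by $\norm{z'}^2$ gives $H\ge\frac12\norm z^2$. If $\norm x\le\norm z/2$, the choice $(x',z')=(x,z/2)$ attains this value. So $H-\frac12\norm z^2$ is minimal there and has zero gradient.
\end{proof}

\subsection{The Hard Instance for Memory $m$}
\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Unless indicated otherwise, sums run over $0,\dots,T-1$. Put
\[
 B:=\frac{r^2}{288\eps}\,,\qquad\Gamma_s:=\sum_{k:\,s\in I_k}c_k\,,\qquad b_s:=\frac{80}\rho+12\Gamma_s\,.
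\]
Thus $\Gamma_s$ is the total weight of the gradients queried while $g_s$ is pending. The last two conditions in \eqref{eq:cond} imply
\begin{equation}\label{eq:budget}
 16\eps\,(80T/\rho+12mB)\le VB^2\,.
\end{equation}
Given $p_0\ge0$ and noise amplitudes $\sigma_s\ge0$, define the non-decreasing sequence
\begin{equation}\label{eq:p}
 p_t:=p_0+\sum_{s<t}\frac{c_{t,s}^2\sigma_s^2}{16\eps b_s}\,.
\end{equation}
We first analyze any choice that satisfies
\begin{equation}\label{eq:profile}
 p_T=1\,,\qquad\sum_tc_tp_t\le B\,,
\end{equation}
and then give one such choice for each of (a) and (b).

\emph{The function.} Let $h(v):=2v^2-v^4$ for $|v|\le1$ and $h(v):=1$ otherwise. It is $8$-smooth and satisfies
\[
 vh'(v)\ge0\,,\qquad|h'(v)|\le4|v|\,,\qquad\min\{1,v^2\}\le h(v)\le\min\{1,2v^2\}\,.
\]
With $a_s:=c_s\sigma_s/4$, define for $y=(y^0,\dots,y^{T-1})$
\[
 \phi(y):=p_0+\sum_{s:\,a_s>0}\frac{a_s^2}{\eps b_s}\,h\Bigl(\frac{y^s}{a_s}\Bigr)\,.
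\]
Then $0\le\phi\le p_T=1$, $\lin{\nabla\phi(y),y}\ge0$, and $\eps\phi$ is $\frac\rho{10}$-smooth. Lemma~\ref{lem:lift} with $\ell=\rho/10$ gives a $\frac\rho2$-smooth star-convex $f$. Start at $(u_0,y_0)=(r,0)$, and let $\xi_s$ equal $\pm\sigma_s$ in coordinate $y^s$ and zero elsewhere. As $\partial_uf\ge0$, we always have $u_t\le r$. So only the first term of \eqref{eq:lift} is active, and $W(u_t/r)\le1$.

\emph{The plateau coordinates.} Since $h'(0)=0$, we have $y^s_t=0$ for $t\le s$. We claim that
\begin{equation}\label{eq:track}
 \tfrac12c_{t,s}\sigma_s\le|y_t^s|\le\tfrac32c_{t,s}\sigma_s\,,\qquad s<t\le T\,.
\end{equation}
If $a_s=0$, all three quantities vanish. Otherwise we use induction on $t$. Let $s<k<t$. If $c_{k,s}=0$, then $y_k^s=0$. If $c_{k,s}\ge c_s/2$, then $|y_k^s|\ge a_s$. In both cases $\partial_{y^s}f(x_k)=0$. In the remaining case $s\in I_k$, and
\[
 |\partial_{y^s}f(x_k)|\le4|y_k^s|/b_s\le6c_{t,s}\sigma_s/b_s\,.
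\]
Using $c_{t,k}\le c_k$, the true gradients contribute at most $6\Gamma_sc_{t,s}\sigma_s/b_s\le\frac12c_{t,s}\sigma_s$ in absolute value to $y_t^s$. The noise contributes $\pm c_{t,s}\sigma_s$. This proves \eqref{eq:track}.

\emph{The function values.} For $a_s>0$, let $\omega:=c_{t,s}/c_s\in[0,1]$. By \eqref{eq:track}, $2\omega\le|y_t^s|/a_s\le6\omega$, so $\omega^2\le h(y_t^s/a_s)\le72\omega^2$. Summing gives $p_t\le\phi(y_t)\le72p_t$. Since $\partial_uf(x_k)\le2\eps\phi(y_k)/r$, condition \eqref{eq:profile} yields
\[
 u_t\ge r-\frac{144\eps}r\sum_kc_kp_k\ge\frac r2\,.
\]
Therefore $f(x_t)\ge\eps p_t/4$ for all $t\le T$. In particular, $f(x_T)\ge\eps/4$.

\emph{Choice for (a).} Set $\sigma_s^2:=Vp_s$. Then \eqref{eq:p} is a linear recursion in which $p_T$ is a positive multiple of $p_0$, and we choose $p_0$ so that $p_T=1$. Write $X:=\sum_sc_sp_s$. From \eqref{eq:p} we get $\sum_sc_s^2p_s/b_s\le16\eps/V$. Monotonicity of $p_t$ and $|I_k|<m$ give
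\[
 \sum_s\Gamma_sp_s=\sum_kc_k\sum_{s\in I_k}p_s\le mX\,.
\]
By Cauchy--Schwarz,
\[
 X^2\le\Bigl(\sum_s\frac{c_s^2p_s}{b_s}\Bigr)\Bigl(\sum_sb_sp_s\Bigr)\le\frac{16\eps}V\Bigl(\frac{80T}\rho+12mX\Bigr).
\]
If $X>B$, dividing by $X^2$ contradicts \eqref{eq:budget}. Thus \eqref{eq:profile} holds, and $\norm{\xi_t}^2=Vp_t\le V\min\{1,4f(x_t)/\eps\}$.

\emph{Choice for (b).} If $\sum_tc_t\le B$, take $p_0=1$ and no noise. Then \eqref{eq:profile} holds and $\norm{x_t}\le r$. Otherwise, let $j$ be the largest index with $\sum_{t\ge j}c_t>B$, so that $\sum_{t>j}c_t\le B$. Then $\Gamma_s\le B$ for $s\ge j$, and $\sum_{s\ge j}\Gamma_s\le mB$. By Cauchy--Schwarz and \eqref{eq:budget},
\[
 \sum_{s\ge j}\frac{c_s^2}{b_s}\ge\frac{B^2}{80T/\rho+12mB}\ge\frac{16\eps}V\,.
\]
Hence we can reach $p_T=1$ with $p_0=0$, with $\sigma_s=0$ for $s<j$, and with a common value $\sigma_s^2\le V$ for $s\ge j$. Since $p_t=0$ for $t\le j$, condition \eqref{eq:profile} holds. Finally, $b_s\le80/\rho+12B\le9r^2/\eps$ for $s\ge j$. So \eqref{eq:track} and $p_T=1$ give
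\[
 \norm{y_t}^2\le\frac94\sum_sc_s^2\sigma_s^2\le36\eps\max_{s\ge j}b_s\le324r^2\,.
\]
Together with $r/2\le u_t\le r$, this gives $\norm{x_t}\le19r$.
\end{proof}

\subsection{The Hard Finite Sum}\label{app:sum}
\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We construct $C$-smooth losses for an absolute constant $C$, with $\norm{x_0}\le2$ and error $\Omega(T^{-1/2})$. Replacing each loss $f_i(x)$ by $\frac{LR^2}{4C}f_i(2x/R)$ then gives the claim, as this only rescales the iterates and the stepsizes.

\emph{The average.} Define the staircase
\[
 \psi(v):=\int_0^{|v|}s\,\max\{0,-\sin(2\pi\log_4s)\}\,ds\,.
\]
It is even and $\cO(1)$-smooth. We have $0\le\psi'(v)/v\le1$ for $v\ne0$, and $\psi'=0$ on $[4^j,2\cdot4^j]$ for every $j\in\mathbb Z$. As $\psi(4v)=16\psi(v)$ and $\psi>0$ on $[1,4]$, there is an absolute constant $\nu>0$ with $\nu v^2\le\psi(v)\le v^2/2$.

Let $N:=T^2$ and $\eps:=1/(8\sqrt T)$. For $y=(y^0,\dots,y^N)$ put
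\[
 Q(y):=\sum_{i=0}^N\psi(y^i)\,,\qquad\phi(y):=1-\exp(-Q(y)/\eps)\,.
\]
Almost everywhere, $\eps\nabla^2\phi=\exp(-Q/\eps)(\nabla^2Q-\nabla Q\nabla Q^\top/\eps)$. This has norm $\cO(1)$, because $\norm{\nabla Q}^2\le Q/\nu$. Lemma~\ref{lem:lift} with $r=1$ gives an $\cO(1)$-smooth star-convex function $f$.

\emph{The losses.} Let $K^2:=128/\nu$ and $\Psi(s,v):=s^3v/(s^2+v^2)$, with $\Psi(0,0):=0$. For $1\le i\le N$ define
\[
 f_{i,\pm}:=f\pm\Psi\bigl(\sqrt f,Ky^i\bigr)\,.
\]
These functions average to $f$ and lie between $f/2$ and $3f/2$. We check that they are smooth. The function $\Psi$ is homogeneous of degree two and infinitely differentiable away from the origin, so its Hessian is bounded there. Also $|\partial_s\Psi|\le\frac32|s|$. For $\eta>0$ and $s:=\sqrt{f+\eta}$, the bound $\norm{\nabla f}^2=\cO(f)$ gives $\norm{\nabla s}=\cO(1)$ and, almost everywhere, $\norm{\nabla^2s}=\cO(1/s)$. By the chain rule, $\Psi(s,Ky^i)$ is $\cO(1)$-smooth, uniformly in $\eta$. This property passes to the pointwise limit $\eta\to0$. At any point with $y^i=0$ we have
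\[
 \nabla f_{i,\pm}=\nabla f\pm K\sqrt f\,e_i\,,
\]
where $e_i$ is the direction of $y^i$.

\emph{The trajectory.} Start at $u_0=1$ and $y_0=\delta e_0$. With probability at least $1-\binom T2/N\ge\frac12$, no index $i$ is sampled twice. On this event, up to signs and a relabeling of coordinates, SGD follows the deterministic recursion
\[
 x_{t+1}=x_t-\gamma_t\bigl(\nabla f(x_t)+K\sqrt{F_t}\,e_{t+1}\bigr)\,,\qquad F_t:=f(x_t)\,.
\]
Here $u_t\le1$, so $F_t=\eps\phi(y_t)W(u_t)\le\eps$. Let $[v]$ be the largest integer power of $4$ not exceeding $|v|$, with $[0]:=0$. Set $Z_t:=\sum_i[y_t^i]^2$, so that $\norm{y_t}^2/16\le Z_t\le\norm{y_t}^2$. We claim that
\begin{equation}\label{eq:Z}
 Z_{t+1}\ge Z_t+\gamma_t^2F_t\,.
\end{equation}
The new coordinate contributes at least $K^2\gamma_t^2F_t/16$ to $Z_{t+1}$. Every other coordinate moves as $v\mapsto v-a\psi'(v)$, where $a:=\gamma_tw$ and $w:=W(u_t)\exp(-Q(y_t)/\eps)\in[0,1]$.
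\begin{itemize}
\item If $a\le\frac12$, then $[v]$ is unchanged. Indeed, $v$ does not move if $|v|\in[4^j,2\cdot4^j]$, and otherwise it shrinks by at most a factor of two. So \eqref{eq:Z} holds.
\item If $a>\frac12$, we use $F_t\ge wQ(y_t)\ge w^2\nu Z_t$, which follows from $1-\exp(-q)\ge q\exp(-q)$. This gives $K^2\gamma_t^2F_t/32\ge Z_t$. As $K^2\ge32$, the new coordinate alone yields \eqref{eq:Z}.
\end{itemize}

\emph{The starting point.} The quantity $\norm{y_T}^2$ is continuous in $\delta$ and vanishes at $\delta=0$. By \eqref{eq:Z}, it is at least $\delta^2/16$. So some $\delta\in[0,4\sqrt\eps]$ gives $\norm{y_T}^2=\eps$, and then $\norm{x_0}\le2$. Summing \eqref{eq:Z} gives $\sum_t\gamma_t^2F_t\le\eps$, and hence
\[
 \sum_t\gamma_tF_t\le\Bigl(\sum_t\gamma_t^2F_t\Bigr)^{1/2}\Bigl(\sum_tF_t\Bigr)^{1/2}\le\eps\sqrt T=\frac18\,.
\]
While $u_t\ge\frac12$, we have $u_t-u_{t+1}=2\gamma_tF_t/u_t\le4\gamma_tF_t$. By induction, $u_t\ge\frac12$ for all $t\le T$. Since $Q(y_T)\ge\nu\eps$, we conclude that $f(x_T)\ge\eps(1-\exp(-\nu))/4=\Omega(T^{-1/2})$.
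\end{proof}

\end{document}
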